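# The Separation Threshold for Component Splitting in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the worst-case separation at which component splitting removes all bad maxima of the population likelihood of a Gaussian mixture with known identity covariance and free weights. Suppose that the true means span an $r$-dimensional affine space and are at least $\Delta$ apart, and that the true weights are at least $e^{-\Lambda}$. If $\Delta^2\ge C\Lambda(r+\Lambda)$, every critical point other than the truth can be improved by splitting one component, whatever the number of fitted components. EM with component splitting then converges to the truth from every initial value. Conversely, for infinitely many dimensions $d$, there is a mixture with $O(d\log d)$ components, weights at least $d^{-O(1)}$, and $\Delta^2\ge cd$, which has a bad maximum that no splitting into nearby components improves.

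## 1 Introduction

Splitting a component is a common remedy when EM stops at a poor mixture. Fukumizu, Akaho and Amari [1] gave it a geometric basis. Duplicating a component turns a critical point into a line of critical points of a larger model, and a matrix $\tilde R$ tests whether the line has an ascending direction. Their analysis is local, and leaves a global question open: if no component can be split, has the true mixture been found? The question is most pressing when the covariance is known, because the heat-equation argument which yields ascending directions in [1] does not then apply.

Most of the theory of EM concerns this case. With $k\ge3$ equal fixed weights, there are bad maxima at arbitrarily large separation [2], and their structure is described in [3]. On the line, over-parametrized models with free weights have no bad maxima [4]. In general dimension, EM converges locally when the separation is of order $\sqrt{\log k}$ [5], the order needed for learning from polynomially many samples [6]. The closest global result is that of Zhou et al. [7]. For equal true weights, they show that gradient EM with $H\gtrsim k\log k$ randomly initialized components converges in polynomial time, under a condition which includes $\Delta^2\gtrsim dH$. Here $d$ can be reduced to $\min(d,k)$.

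This paper answers the question for the population likelihood with known identity covariance and free weights. We call a critical point *stable* if none of its matrices $\tilde R$ has a positive eigenvalue. Three facts are proved.

- Without any separation, a stable point with $H$ components is within Wasserstein distance $\sqrt{8\log H}$ of the truth (Theorem 1).
- If $\Delta^2\ge C\Lambda(r+\Lambda)$, the truth is the only stable point (Theorem 2), and EM with splitting converges to it from every initial value (Theorem 5). The condition involves neither $H$ nor the diameter of the mixture. For equal weights and $\min(d,k)\ge\log k$, it improves the requirement on $\Delta^2$ in [7] by a factor of order $k$, although we obtain no bound on the running time.
- Stable bad maxima exist with $\Delta^2\ge cd$, $k=O(d\log d)$ and $\Lambda=O(\log d)$ (Theorem 4).

Thus, in the worst case over the dimension and over weights at least $k^{-C}$, with $C$ a large constant, the threshold for $\Delta$ is $\sqrt k$ up to logarithmic factors. The $\sqrt{\log k}$ scale of the local theory suffices for a stable point with polynomially many components to cluster most of the data correctly, but not for it to find every component.

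## 2 Stable Critical Points of Gaussian Mixtures

### 2.1 Critical Lines and Stability

Let $\phi_\mu$ be the density of $N(\mu,I)$ on $\mathbb R^d$. For a probability measure $\rho$, put $f=f_\rho=\int\phi_\mu\,\rho(d\mu)$. The true density is $f_*=f_\nu$, where $\nu=\sum_{i=1}^k\pi_i\delta_{\theta_i}$ and $k\ge2$. We write

$$\Delta=\min_{i\ne l}|\theta_i-\theta_l|,\qquad \Lambda=\log(1/\pi_{\min}),$$

and $r\le\min(d,k-1)$ for the dimension of the affine hull of the true means. The likelihood and its gradient function ([8]) are

$$L(\rho)=\int f_*\log f,\qquad D(\mu)=D_\rho(\mu)=\int\phi_\mu\frac{f_*}{f}. \tag{1}$$

Both are finite and $D$ is smooth, since $\phi_0/f$ grows at most exponentially. Note that $\int D\,d\rho=1$.

The model with $H$ components consists of the measures $\rho=\sum_{h=1}^Hw_h\delta_{\mu_h}$ with $w_h>0$, and its likelihood is denoted by $L_H$. A parameter is critical if and only if $D(\mu_h)=1$ and $\nabla D(\mu_h)=0$ for all $h$. The matrix of [1, Corollary 4] becomes $\tilde R_h=\nabla^2D(\mu_h)$. Indeed, suppose the $h$-th component is divided in the ratio $\lambda:(1-\lambda)$, with means $\mu_h+(1-\lambda)sv$ and $\mu_h-\lambda sv$. The likelihood then changes by

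$$\tfrac12\lambda(1-\lambda)w_h\,s^2\,v^T\tilde R_hv+O(|s|^3). \tag{2}$$

We call a probability measure $\rho$, finitely supported or not, *stable* if

$$D(\mu)=1,\qquad \nabla D(\mu)=0,\qquad \nabla^2D(\mu)\preceq0\qquad\text{for all }\mu\in\operatorname{supp}\rho. \tag{3}$$

The same second-order test appears in deterministic annealing [9] and in splitting steepest descent [10].

It is useful to express (3) by random variables. Draw $\theta\sim\nu$ and $Z\sim N(0,I)$ independently, and put $X=\theta+Z$. Given $(\theta,X)$, draw $M$ from the fitted posterior $\phi_\mu(X)\rho(d\mu)/f(X)$. If $\rho$ is stable, then $M$ has law $\rho$, the density of $X$ given $M=\mu$ is $\phi_\mu f_*/f$, and

$$\mathbb E[X\mid M]=M,\qquad \operatorname{Cov}(X\mid M)\preceq I. \tag{4}$$

In particular, $M$ has all moments. We write $\mathbb P_i$ and $\mathbb E_i$ for conditioning on $\theta=\theta_i$.

Put $m(x)=\mathbb E[M\mid X=x]$, so that $\nabla m(x)=\operatorname{Cov}(M\mid X=x)$. The function $h_i=\pi_i\phi_{\theta_i}/f$ satisfies $\nabla\log h_i=\theta_i-m$, and is therefore log-concave. We have $D=\sum_iU_i$, where $U_i=\phi_0*h_i$. For $u_i=-\log U_i$, differentiation gives

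$$\nabla u_i(\mu)=\mathbb E_i[m(X)\mid M=\mu]-\theta_i,\qquad \operatorname{tr}\nabla^2u_i(\mu)\le\mathbb E_i[\operatorname{div}m(X)\mid M=\mu]. \tag{5}$$

Unless stated otherwise, $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.2 Stable Points without Separation

**Theorem 1.** *If $\rho$ is stable and has at most $H$ atoms, then*

$$W_2(\rho,\nu)^2\le\mathbb E|\theta-M|^2\le8\log H .$$

*In particular, $\theta$ is the true mean nearest to $M$ with probability at least $1-32\log H/\Delta^2$.*

*Proof.* By (4), $\mathbb E|X-M|^2\le d=\mathbb E|Z|^2$. Hence

$$\mathbb E|\theta-M|^2\le2\,\mathbb E\big[\mathbb E[Z\mid\theta,M]\cdot(M-\theta)\big].$$

A distribution with mean $z$ has Kullback–Leibler divergence at least $|z|^2/2$ from $N(0,I)$. As in the information bounds on selection bias [11], this gives

$$\mathbb E\big|\mathbb E[Z\mid\theta,M]\big|^2\le2I(Z;\theta,M)=2I(Z;M\mid\theta)\le2\log H.$$

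The assertions follow from the Cauchy–Schwarz and Markov inequalities. $\square$

### 2.3 Stable Points of Well-Separated Mixtures

Theorem 1 does not prevent a stable point from missing some true components. Their data would add variance to the fitted components elsewhere, but overlapping fitted components might absorb it. The main theorem shows that this is impossible at sufficient separation.

**Theorem 2 (Uniqueness of the Stable Point).** *There is an absolute constant $C_0$ such that, if*

$$\Delta^2\ge C_0\,\Lambda(r+\Lambda), \tag{6}$$

*then $\nu$ is the only stable probability measure on $\mathbb R^d$.*

*Proof.* The measure $\nu$ is stable because $D_\nu\equiv1$. Let $\rho$ be any stable measure.

We first reduce to $d=r$. Put the origin in the affine hull of the true means, and let $e$ be orthogonal to the hull. By (3) and (5), $\mathbb E[\theta-m(X)\mid M]=0$. Taking the inner product with $(M\cdot e)e$ gives $\mathbb E(m(X)\cdot e)^2=0$. Thus $m\cdot e\equiv0$, and its derivative $\operatorname{Var}(M\cdot e\mid X)$ also vanishes. So $\rho$ lies in the hull (cf. [3]), and is stable for the problem restricted to it.

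Let $A$ be a large absolute constant, and put

$$\kappa^2=A\Lambda,\qquad \eta=e^{-\kappa^2}=\pi_{\min}^A,\qquad R=3\sqrt d+2\kappa .$$

Choose $C_0$ so that (6) implies $\Delta\ge A\kappa R$. The constants $c,C$ below do not depend on $A$. Since $d<k\le1/\pi_{\min}$, any fixed polynomial in $d,k,R,1/\pi_{\min}$ can be absorbed into a term $\eta^c$ by decreasing $c$ and taking $A$ large. We do this without further mention.

*Step 1: localization.* By (4), the conditional probability of $|X-M|\le\sqrt{2d}$ given $M$ is at least $1/2$. Therefore

$$\rho\{\mu:\min_i|\mu-\theta_i|>R\}\le2\,\mathbb P(|Z|>\sqrt d+2\kappa)\le\eta. \tag{7}$$

Call $i$ *occupied* if $\rho(B(\theta_i,R))\ge\eta$, and fix such an index. Under $\mathbb P_i$ we have $f(X)\ge\eta(2\pi)^{-d/2}e^{-(|Z|+R)^2/2}$. This implies

$$\mathbb P_i\big(|M-\theta_i|>2|Z|+2R+t\,\big|\,X\big)\le e^{-t^2/2}\qquad(t\ge0).$$

Consequently, the following holds.

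**(T)** Under $\mathbb P_i$, the variables $|Z|$, $|M-\theta_i|$ and $|m(X)-\theta_i|$ have $L^8$ norms at most $CR$. They are all at most $5R$ outside an event of probability at most $\eta$.

Write $B=B(\theta_i,5R)$ and $u=u_i$. Move the origin to $\mathbb E_iM$, so that $|\theta_i|\le CR$. Define

$$a(x)=\mathbb E[|M|^2\mid X=x]=\operatorname{div}m(x)+|m(x)|^2,\qquad J=\mathbb E_i|m(X)|^2 .$$

*Step 2: the share of distant data.* For $\mu\in\operatorname{supp}\rho$, put

$$\beta(\mu)=\mathbb P(\theta\ne\theta_i\mid M=\mu)=1-U_i(\mu),\qquad \varepsilon(\mu)=\mathbb P(|Z|>R\mid M=\mu).$$

Then $\int\varepsilon\,d\rho\le\eta$, and the law of $M$ under $\mathbb P_i$ is $(1-\beta)\rho/\pi_i$.

If $\mu\in B$, $\theta\ne\theta_i$ and $|Z|\le R$, then $|X-\mu|\ge\Delta/2$. We separate the contribution of $\theta_i$ in $\operatorname{tr}\nabla^2D(\mu)=\mathbb E[|X-\mu|^2-d\mid M=\mu]$, and obtain

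$$0\ge-(1-\beta)\operatorname{tr}\nabla^2u+\tfrac14\Delta^2(\beta-\varepsilon)-d\beta .$$

By (5) and $d\le\Delta^2/8$,

$$\beta(\mu)\le\frac{8(1-\beta(\mu))}{\Delta^2}\,\mathbb E_i[a(X)\mid M=\mu]+2\varepsilon(\mu)\qquad(\mu\in B\cap\operatorname{supp}\rho). \tag{8}$$

*Step 3: comparison of two fitted means.* Take $\mu,\mu'\in\operatorname{supp}\rho$, and restrict $D=U_i+\sum_{l\ne i}U_l$ to the line through them. Both terms become one-dimensional Gaussian convolutions of positive functions. For $U_i$ this function is log-concave, since marginals of log-concave functions are log-concave [12]. Lemma 8 in the Appendix gives

$$(\mu-\mu')\cdot(\nabla u(\mu)-\nabla u(\mu'))\le C\kappa^2\big(\beta(\mu)+\beta(\mu')+\eta\big)|\mu-\mu'|^2. \tag{9}$$

Let $M'$ be an independent copy of $M$ under $\mathbb P_i$. By (5) and $\mathbb E_iM=0$, the left side of (9) at $(M,M')$ has expectation $2J$. By (T), the event that $M$ or $M'$ is outside $B$ contributes at most $\eta^c$ to this expectation. On the remaining event we apply (9) and (8). Since $\mathbb E_i|M|^2=\mathbb E_ia(X)$, we obtain

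$$J\le\frac{C\kappa^2}{\Delta^2}\,\mathbb E_i\big[a(X)\big(|M|^2+\mathbb E_ia(X)\big)\big]+\eta^c\le\frac{C\kappa^2}{\Delta^2}\,\mathbb E_ia(X)^2+\eta^c. \tag{10}$$

*Step 4: the reverse inequality.* We have $\nabla a(X)=\mathbb E[|M|^2(M-m(X))\mid X]$. Omitting the argument $X$, Gaussian integration by parts gives

$$\mathbb E_ia^2=\mathbb E_i[a\operatorname{div}m+a|m|^2]=\mathbb E_i\big[|M|^2\,m\cdot(Z-M+2m)\big].$$

By (T), this is at most $CR\,\mathbb E_i[a|m|]+\eta^c$. Hence $\mathbb E_ia^2\le CR^2J+\eta^c$. Combining this with (10) and $\Delta\ge A\kappa R$, we have for large $A$

$$\mathbb E_ia^2\le\eta^c. \tag{11}$$

*Step 5: no true component is missed.* Integration of (8) now gives $\int_B\beta\,d\rho\le\eta^c$. Thus $\rho(B)\le\pi_i+\eta^c$ for every occupied $i$. With (7),

$$1\le(k+1)\eta+\sum_{i\text{ occupied}}(\pi_i+\eta^c).$$

If some index were unoccupied, the right side would be less than $1$ for large $A$. So every index is occupied.

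The equation $\nabla D(\mu)=0$ reads

$$(1-\beta(\mu))\nabla u(\mu)=\mathbb E[(X-\mu)\mathbf 1_{\theta\ne\theta_i}\mid M=\mu].$$

By (4), the right side has norm at most $\sqrt{\beta(\mu)}$. Therefore (5) and (T) give

$$|\mathbb E_iM-\theta_i|=|\mathbb E_i\nabla u(M)|\le\pi_i^{-1}\int_B\sqrt\beta\,d\rho+\eta^c\le\eta^c .$$

Together with (11), this shows $\mathbb E_i|M-\theta_i|^2\le\eta^c$. Writing $B_i=B(\theta_i,1)$, we conclude that

$$\delta:=\max_i\operatorname{dist}(\theta_i,\operatorname{supp}\rho)\le\eta^c,\qquad \rho(B_i)\ge\pi_i/2\quad\text{for all } i. \tag{12}$$

*Step 6: the error of the density is cubic in $\delta$.* Let

$$\chi^2=\int\frac{(f_*-f)^2}{f}=\sum_i\pi_i(D(\theta_i)-1).$$

By (12) and Jensen's inequality, $f\ge c\pi_i\phi_b$ for some $b\in B_i$. Thus, for $\mu\in B_i$ and a unit vector $e$,

$$|\partial_e^3D(\mu)|=\Big|\int\partial_e^3\phi_\mu\,\frac{f_*-f}{f}\Big|\le\chi\Big(\int\frac{(\partial_e^3\phi_\mu)^2}{f}\Big)^{1/2}\le\frac{C\chi}{\sqrt{\pi_i}}.$$

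Expand $D(\theta_i)$ about the support point nearest to $\theta_i$. By (3), $D(\theta_i)-1\le C\chi\delta^3/\sqrt{\pi_i}$. It follows that

$$\chi\le C\sqrt k\,\delta^3. \tag{13}$$

*Step 7: it is also at least quadratic.* We use localized test functions, as in [7]. Put

$$g_i(\mu)=e^{-|\mu-\theta_i|^2/(2d+2)},\qquad g_{i,e}(\mu)=e\cdot(\mu-\theta_i)\,g_i(\mu)\quad(|e|=1).$$

The function $g_i$ is the convolution of $\phi_0$ with $(1+1/d)^{d/2}e^{-|x-\theta_i|^2/(2d)}$, and $g_{i,e}=-(d+1)\partial_eg_i$. Since $\int|f-f_*|\le\chi$, their integrals against $\rho-\nu$ are $O(\chi)$ and $O(\sqrt d\chi)$, respectively. At distance at least $\Delta/2$ from $\theta_i$, both functions and their first two derivatives are bounded by $\eta^c$.

Define

$$Q=\int\min\big(1,\min_i|\mu-\theta_i|^2\big)\,d\rho,\qquad S=\sum_i\Big(|\rho(B_i)-\pi_i|+\Big|\int_{B_i}(\mu-\theta_i)\,d\rho\Big|\Big).$$

Taylor expansion on each ball gives

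$$\begin{aligned}
\int g_i\,d(\rho-\nu)&=\rho(B_i)-\pi_i+O(Q+\eta^cS),\\
\int g_{i,e}\,d(\rho-\nu)&=e\cdot\int_{B_i}(\mu-\theta_i)\,d\rho+O(\sqrt d\,Q+\eta^cS),\\
\int\Big(1-\sum_ig_i\Big)d(\rho-\nu)&\ge cQ/d-\eta^c(S+Q).
\end{aligned}$$

The first two relations imply $S\le Ck\sqrt d(\chi+Q)$. The third then implies $Q\le Ckd\chi$. On the other hand, $Q\ge\pi_{\min}\delta^2/2$ by (12). With (13), we obtain

$$\delta^2\le Ck^{3/2}d\,\pi_{\min}^{-1}\,\delta^3.$$

Since $\delta\le\eta^c$, this forces $\delta=0$ for large $A$. Then $\chi=0$ by (13), and $\rho=\nu$ because Gaussian convolution is injective. $\square$

In terms of critical lines, the theorem reads as follows.

**Corollary 3.** *Assume (6). For every $H$, each critical point of $L_H$ with $f\ne f_*$ has a component whose critical line admits an ascending direction of $L_{H+1}$ at every ratio $\lambda\in(0,1)$.*

*Proof.* The point is not stable, so some $\tilde R_h$ has a positive eigenvalue. Apply (2). $\square$

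### 2.4 Stable Bad Maxima at Large Separation

We next show that the linear dependence on $r$ in (6) is necessary.

**Theorem 4 (Sharpness).** *For infinitely many $d$, there are a true mixture $\nu$ on $\mathbb R^d$ with*

$$k\le Cd\log d,\qquad \pi_{\min}\ge d^{-C},\qquad \Delta^2\ge cd,$$

*and a critical point $\rho\ne\nu$ with $H<k$ components, at which every $\tilde R_h$ is negative definite. Every probability measure $\rho'$ supported sufficiently near $\operatorname{supp}\rho$ satisfies*

$$L(\rho')\le L(\rho)<L(\nu).$$

*Thus every duplication of $\rho$ is a bad local maximum of the corresponding $L_{H'}$, for all $H'\ge H$.*

*Proof.* We first solve a limiting problem, in which one component at the origin carries almost all the weight.

*Step 1: the limiting problem.* For a smooth function $\Psi$ and a parameter $\xi=(s,v,(a_j,y_j)_{j\ge1})$, put $y_0=0$ and

$$\Phi(\mu)=\Psi(\mu)-s-v\cdot\mu-\sum_{j\ge1}a_je^{y_j\cdot\mu},\qquad G(\xi)=\big(\Phi(y_j),\nabla\Phi(y_j)\big)_{j\ge0}. \tag{14}$$

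The $a_j$ are always positive and the $y_j$ distinct. We call $\xi$ a *trap for $\Psi$* if $G(\xi)=0$ and $\nabla^2\Phi(y_j)\prec0$ for all $j\ge0$.

Suppose that $G(\xi)=0$ and that these Hessians are negative semidefinite. To a variation $\dot\xi$ we associate the functional

$$\varsigma(g)=\dot s\,g(0)+\dot v\cdot\nabla g(0)+\sum_{j\ge1}\big(\dot a_jg(y_j)+a_j\dot y_j\cdot\nabla g(y_j)\big).$$

The variation of $\Phi(\mu)$ is $-\varsigma(y\mapsto e^{y\cdot\mu})$. Expanding the exponential gives

$$\big\langle G'(\xi)\dot\xi,\ (\dot s,\dot v,(\dot a_j,a_j\dot y_j)_j)\big\rangle=-\sum_\alpha\frac{\varsigma(y^\alpha)^2}{\alpha!}+\sum_{j\ge1}a_j\dot y_j^T\nabla^2\Phi(y_j)\dot y_j. \tag{15}$$

By polynomial interpolation, the right side is negative for $\dot\xi\ne0$. So $G'(\xi)$ is invertible, and a trap persists under small smooth perturbations of $\Psi$. It also persists when an affine function is added to $\Psi$.

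*Step 2: a sparse planar distribution.* Lemma 9 gives a finitely supported probability measure $\tau$ on $\mathbb R^2$ such that $\hat\tau(\mu)=\int e^{\mu\cdot y}\tau(dy)$ has a trap with five nonzero points.

Take a small $p>0$ and a prime $q\ge p^{-2}$. Form a list $(z_x)_{x\in\mathbb F_q}$ containing $\lfloor pq\,\tau\{y\}\rfloor$ copies of each atom $y$ of $\tau$, and call these entries *active*. Fill the list with zeros, and subtract its average from every entry. Then

$$\Psi_*(\mu)=\frac1p\Big(\frac1q\sum_xe^{\mu\cdot z_x}-1\Big)$$

equals $\hat\tau$ plus an affine function, up to $O(p)$ in $C^3$ on bounded sets. Hence it has a trap $(a_j,y_j)_{j=1}^5$. Since $\Psi_*(0)=0$ and $\nabla\Psi_*(0)=0$, the corresponding function is

$$\Phi_*(\mu)=\Psi_*(\mu)-\sum_ja_j(e^{y_j\cdot\mu}-1-y_j\cdot\mu).$$

Its six Hessians are at most $-c_0I$. The entries $z_x$ are bounded, the inactive entries are $O(p)$, and the covariance of the list is $O(p)$. The constant $c_0>0$ and all these bounds are uniform for small $p$.

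*Step 3: separated true means.* Let $n$ be a large power of $q$ and $d=2n$. Divide $\mathbb R^d$ into $n$ planar blocks, indexed by the points $b$ of a vector space over $\mathbb F_q$.

Put $T=\lceil12p^{-1}\log n\rceil$, and take independent uniform permutations $\sigma_{t,b}$ of $\mathbb F_q$. For each $t\le T$ and each of the $qn$ affine functions $\psi$ with values in $\mathbb F_q$, define $\theta\in\mathbb R^d$ by its blocks

$$\theta^{(b)}=z_{\sigma_{t,b}(\psi(b))}.$$

We write $\operatorname{av}$ for the average over these $Tqn$ vectors. For fixed $t$ and uniform $\psi$, the blocks are centered and pairwise independent.

Let $\Psi(\mu)=p^{-1}(\operatorname{av}e^{\mu\cdot\theta}-1)$. Place a copy of $(a_j,y_j)_{j=1}^5$ in each block, and choose $s,v$ so that $\Phi(0)=0$ and $\nabla\Phi(0)=0$. We claim that this parameter $\xi^0$ is a trap for suitable permutations.

Consider the point equal to $y_j$ in block $b$ and zero elsewhere, for $0\le j\le5$. By pairwise independence, $\Phi$ and $\nabla\Phi$ vanish there. For the same reason, the Hessian has no entries connecting block $b$ with the others. It equals $\nabla^2\Phi_*(y_j)$ on block $b$. On the remaining blocks it equals

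$$I\otimes\nabla^2\Phi_*(0)+\frac1p\operatorname{av}\big[(e^{y_j\cdot\theta^{(b)}}-1)\,\bar\theta\bar\theta^T\big], \tag{16}$$

where $\bar\theta$ is $\theta$ with block $b$ deleted.

We have $e^{y_j\cdot\theta^{(b)}}-1\le Cp+C\mathbf 1\{\theta^{(b)}\text{ active}\}$ and $p^{-1}\operatorname{av}\bar\theta\bar\theta^T\preceq CI$. Let $Y_t$ be the average over $\psi$ of $p^{-1}\mathbf 1\{\theta^{(b)}\text{ active}\}\bar\theta\bar\theta^T$. These matrices are independent and satisfy $0\preceq Y_t\preceq CI$ and $\mathbb EY_t\preceq CpI$. The matrix Chernoff inequality [13] gives

$$\mathbb P\Big(\lambda_{\max}\Big(\frac1T\sum_tY_t\Big)>2Cp\Big)\le de^{-pT/3}.$$

Hence, with probability tending to one, (16) is at most $(-c_0+Cp)I$ for all $b$ and $j$. Fix $p$ so that $Cp\le c_0/2$, and fix $q$. From now on, $p$ and $q$ are absolute constants.

Distinct affine functions differ on at least $n/2$ blocks. So any two of our vectors differ by at least $c$, with probability at least $c$, independently in each of at least $n/2$ blocks. The same is true of any one vector and the origin. By Hoeffding's inequality and a union bound, all these squared distances are at least $cn$ with probability tending to one. Fix permutations having both properties.

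We also need

$$\|G'(\xi^0)^{-1}\|\le n^C. \tag{17}$$

For each nonzero point of $\xi^0$, interpolation within its block gives a polynomial of bounded degree which equals one there, vanishes at the other points, and has zero gradient at all the points. One minus the sum of these polynomials serves for the origin. Applying $\varsigma$ to them and to their products with coordinates recovers $\dot\xi$. Therefore $\sum_\alpha\varsigma(y^\alpha)^2/\alpha!\ge n^{-C}|\dot\xi|^2$, and (17) follows from (15).

*Step 4: return to the likelihood.* Let $\gamma=n^{-C_1}$, with $C_1$ a large constant. For $|\xi-\xi^0|\le\sqrt\gamma$, put

$$\nu=(1-\gamma/p)\delta_0+(\gamma/p)\operatorname{av}\delta_\theta,\qquad \rho_\xi=(1+\gamma s)\delta_{\gamma v}+\gamma\sum_ja_j\delta_{y_j}.$$

The measure $\nu$ has the required size, weights and separation. We define $D$ by (1), although $\rho_\xi$ need not have mass one. With $F=f_{\rho_\xi}/\phi_0$, completing the square gives

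$$D(\mu)=\int e^{\mu\cdot\theta}\,\mathbb E\frac1{F(\mu+\theta+Z)}\,\nu(d\theta).$$

Let $\mu$ be within $1/n$ of a point of $\xi^0$. All the products $\mu\cdot\theta$, $y_j\cdot\theta$ and $y_j\cdot\mu$ are then bounded. Thus $F(\mu+\theta+Z)=1+O(\gamma n^C)$ in $L^8$. Its reciprocal is bounded in $L^8$, because of the heavy atom of $\rho_\xi$. For the term $\theta=0$, we use

$$\frac1F=2-F+\frac{(F-1)^2}F,\qquad \mathbb EF(\mu+Z)=\int e^{\mu\cdot y}\rho_\xi(dy).$$

The result is

$$D(\mu)=1+\gamma\Phi(\mu)+O(\gamma^2n^C). \tag{18}$$

The same estimate holds for the first two derivatives in $\mu$, by placing the derivatives on the Gaussian density. The exponent $C$ does not depend on $C_1$.

Let $G_\gamma(\xi)$ list the values and gradients of $(D-1)/\gamma$ at the atoms of $\rho_\xi$. By (18), $G_\gamma=G+O(\gamma n^C)$. Moreover, $G''=O(n^C)$ on the ball $|\xi-\xi^0|\le\sqrt\gamma$. By (17), the continuous map

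$$\xi\longmapsto\xi-G'(\xi^0)^{-1}G_\gamma(\xi)$$

sends this ball into the concentric ball of radius $\gamma n^C$. For large $C_1$, Brouwer's theorem gives a fixed point.

There $D=1$ and $\nabla D=0$ on the support of $\rho=\rho_\xi$. The identity $\int D\,d\rho=1$ shows that $\rho$ has mass one. It has $5n+1<k$ atoms, and its Hessians are negative definite by (18). Finally, $D\le1$ near the support, so Jensen's inequality gives

$$L(\rho')-L(\rho)\le\log\int D\,d\rho'\le0$$

for every $\rho'$ supported there. $\square$

## 3 Global Convergence of the Component Splitting Method

### 3.1 EM with Component Splitting

We consider the known-covariance version of the procedure in [1]. EM need not be run to convergence between splits.

---

**Algorithm 1: population EM with component splitting**

---

1. Start from any finite mixture with positive weights, for example a single component.
2. Perform any finite positive number of EM iterations. Each iteration updates all components simultaneously by
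$$w_h\leftarrow w_hD(\mu_h),\qquad \mu_h\leftarrow\mu_h+\nabla D(\mu_h)/D(\mu_h).$$
3. For each $h$ such that $\nabla^2D(\mu_h)$ has a positive eigenvalue, take a top unit eigenvector $v_h$. Consider replacing the component by two of weight $w_h/2$ at $\mu_h\pm sv_h$, and maximize the likelihood over $s$.
4. Adopt the best of these splits, if there is one, and go to 2.

---

**Theorem 5 (Global Convergence).** *Assume (6), and let $\rho_t$ be the result of Step 2 in round $t$. For every initial value, $W_2(\rho_t,\nu)\to0$ and $L(\rho_t)\to L(\nu)$.*

*Proof.* We use a continuity property. If $\rho_t\to\rho$ weakly, some fixed ball has mass at least $1/2$ for all large $t$. Hence $\phi_0/f_{\rho_t}\le Ce^{C|x|}$, where constants in this proof may depend on $\nu$ and the sequence. By dominated convergence, $L(\rho_t)\to L(\rho)$, and $D_{\rho_t}\to D_\rho$ locally uniformly with all derivatives.

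After an EM iteration, the means are conditional expectations of $X$. Thus $\int|\mu|^4d\rho_t\le\mathbb E|X|^4$, and $(\rho_t)$ is relatively compact in $W_2$. The likelihood is nondecreasing and bounded. So the gains $g_t$ of Step 4 are summable, and there is a subsequence along which $tg_t\to0$ and $\rho_t\to\rho$. We show that $\rho$ is stable.

Let $\rho_t'$, with parameters $(w_h',\mu_h')$, be the mixture just before the last EM iteration of round $t$. The gain of that iteration tends to zero. By the EM inequality, it is at least

$$\sum_hw_h\log\frac{w_h}{w_h'}+\frac12\sum_hw_h|\mu_h-\mu_h'|^2 .$$

It follows that $\rho_t'\to\rho$ weakly and that

$$\int\big(|D_{\rho_t'}-1|+|\nabla D_{\rho_t'}|\big)d\rho_t'=\sum_h|w_h-w_h'|+\sum_hw_h|\mu_h-\mu_h'|\to0 .$$

Hence $D_\rho=1$ and $\nabla D_\rho=0$ on $\operatorname{supp}\rho$.

Suppose that $\nabla^2D_\rho$ has a positive eigenvalue at a support point. Along the subsequence, a small ball about this point eventually has $\rho_t$-mass at least $c$, and $\lambda_{\max}(\nabla^2D_{\rho_t})\ge c$ on it. There are $O(t)$ components, so one in the ball has weight $w_h\ge c/t$.

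Splitting this component multiplies the density by $1+y(x)$. For small $s$, we have $y\ge-s^2/2$ and $|y|\le Cw_hs^2e^{C|x|}$. By $\log(1+y)\ge y-y^2$, the gain is at least

$$w_h\Big(\tfrac12D(\mu_h+sv_h)+\tfrac12D(\mu_h-sv_h)-D(\mu_h)\Big)-Cw_h^2s^4\ge w_h(cs^2-Cs^4).$$

A fixed small $s$ gives $g_t\ge c/t$, which is a contradiction.

Thus $\rho$ is stable, and $\rho=\nu$ by Theorem 2. Monotonicity gives $L(\rho_t)\to L(\nu)$ for the whole sequence. Every limit point then maximizes $L$, and so equals $\nu$. $\square$

The bad maximum of Theorem 4 is a fixed point of Algorithm 1. The separation in Theorem 5 is therefore sharp in the same sense as that in Theorem 2.

### 3.2 Stable Points of the Sample Likelihood

For an i.i.d. sample of size $N$ from $f_*$, define $D$ and stability by replacing $f_*(x)dx$ in (1) with the empirical measure.

**Corollary 6.** *Assume (6). Almost surely as $N\to\infty$, the supremum of $W_2(\rho,\nu)$ over all stable critical points $\rho$ of the sample likelihood, with any number of components, tends to zero.*

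*Proof.* Almost surely, the empirical measures converge weakly and their exponential moments converge. On this event, take any sequence $\rho_N$ of stable points. Their fourth moments are bounded by those of the samples, so every subsequence has a $W_2$-limit point $\rho$. As in the preceding proof, the gradient functions converge to $D_\rho$ locally in $C^2$ along the corresponding subsequence. Every support point of $\rho$ is a limit of support points, so (3) passes to the limit. Theorem 2 gives $\rho=\nu$. $\square$

## 4 Discussions

The two scales in our results have a simple explanation. Overlapping components can absorb only $O(\log H)$ of excess variance in total, so a stable point cannot miss much distant data. They can, however, absorb the variance of a small amount of distant data when it is spread over many directions. In Theorem 4, the missed means are at distance of order $\sqrt d$, while their inner products with the fitted means are bounded.

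The threshold concerns the likelihood and local splitting, and is not a limit on learning. Methods with special initialization and pruning [14], or with higher moments [15], succeed at smaller separation under their own assumptions. Theorem 4 thus gives a precise reason to use global information in choosing new components, a possibility raised in [1].

Several questions remain. For weights bounded below by a fixed negative power of $d$, the two bounds on $\Delta^2$ differ by a factor $\log d$. The example has unequal weights, and the threshold for equal weights may be smaller. Theorem 5 does not bound the number of splits, and Corollary 6 gives no rate in $N$.

## Appendix

In Lemmas 7 and 8, $\phi$ is the standard normal density on $\mathbb R$, and $\eta=e^{-\kappa^2}$.

**Lemma 7.** *Let $h>0$ be log-concave on $\mathbb R$, and let $u=-\log(\phi*h)$. Then $0\le u''\le1$, and for every $\kappa\ge1$,*

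$$|u'''|\le C\kappa(u''+\eta),\qquad |u''''|\le C\kappa^2(u''+\eta).$$

*Proof.* Fix $t$, and let $Y$ have density proportional to $\phi(y-t)h(y)$. Then $u''(t)=1-\operatorname{Var}Y$, while $-u'''(t)$ and $-u''''(t)$ are the third and fourth cumulants of $Y$.

By Caffarelli's theorem [16], the increasing map from a standard normal variable $Z$ to a variable whose density is $\phi$ times a log-concave function is $1$-Lipschitz. So we may write $Y-\mathbb EY=Z-S(Z)$, with $\mathbb ES=0$ and $0\le S'\le1$. Integration by parts and the Gaussian Poincaré inequality give

$$u''(t)=2\mathbb ES'-\mathbb ES^2\ge\mathbb ES'\ge0 .$$

Let $\mathrm{He}_j$ be the monic Hermite polynomials. Since $|S(z)|\le1+|z|$ and $\mathbb E\mathrm{He}_j(Z)=0$, we have for $j=3,4$

$$|\mathbb E\mathrm{He}_j(Z-S)|\le C\,\mathbb E\big[|S|(1+|Z|)^{j-1}\big]\le C\,\mathbb E\big[S'(1+|Z|)^{j-2}\big].$$

The second inequality follows from $|S(0)|\le\mathbb E|S-S(0)|$, Fubini's theorem, and

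$$\int_z^\infty(1+x)^{j-1}\phi(x)\,dx\le C(1+z)^{j-2}\phi(z)\qquad(z\ge0).$$

Splitting the last expectation at $|Z|=2\kappa$ bounds it by $C\kappa^{j-2}(u''(t)+\eta)$. The two cumulants are $\mathbb E\mathrm{He}_3(Z-S)$ and $\mathbb E\mathrm{He}_4(Z-S)-3u''(t)^2$. $\square$

**Lemma 8.** *Let $U=e^{-u}=\phi*h_0$ and $W=\phi*h_1$, where $h_0,h_1>0$ grow at most exponentially and $h_0$ is log-concave. Suppose that $g=U+W$ satisfies $g=1$, $g'=0$ and $g''\le0$ at both $0$ and $\ell>0$. If $\kappa$ exceeds an absolute constant, then*

$$u'(\ell)-u'(0)\le C\kappa^2b\,\ell,\qquad\text{where } b=W(0)+W(\ell)+\eta .$$

*Proof.* Since $u''\le1$, we may assume $b\le\kappa^{-2}$. Put $\omega=u''+\eta$ and $\omega_*=\max(\omega(0),\omega(\ell))$. By Lemma 7, $\omega$ changes by at most a constant factor on an interval of length $1/\kappa$.

The measure $\phi(y)h_1(t+y)dy$ has mass $W(t)$, first moment $W'(t)$, and second moment $V(t)=W''(t)+W(t)$. The Cauchy–Schwarz inequality gives

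$$W'^2\le WV,\qquad W''''\ge V^2/W-6V. \tag{19}$$

At the endpoints, $1/2\le U\le1$, $W'=Uu'$ and $W''\le-U''\le\omega_*$. Hence

$$|u'(0)|,\ |u'(\ell)|\le2\sqrt{b(\omega_*+b)}. \tag{20}$$

It suffices to prove $\omega_*\le C\kappa^2b$. The assertion then follows from (20) if $\ell\ge1/\kappa$, and by integrating $u''$ otherwise. We may therefore assume $\omega_*\ge\kappa^2b$.

Suppose $\ell\ge1/\kappa$. Then $u''\ge c\omega_*$ on a subinterval of length $1/\kappa$. By (20), $\omega_*/\kappa\le C\sqrt{b\omega_*}$, as required.

Suppose $\ell<1/\kappa$. On $[0,\ell]$ we have $c\omega_*\le u''\le C\omega_*$, $|u'|\le C\omega_*/\kappa$ and $c\le U\le C$. For large $\kappa$, these bounds and Lemma 7 give

$$-U''\ge c\omega_*,\qquad |U''''|\le C\kappa^2\omega_* .$$

The function $g''$ has integral zero over $[0,\ell]$ and is nonpositive at the endpoints. It therefore attains a nonnegative maximum at an interior point $t$, where $g''''(t)\le0$. Thus $V(t)\ge c\omega_*$ and $W''''(t)\le C\kappa^2\omega_*$. By (19),

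$$c\omega_*\le V(t)\le C\kappa^2W(t).$$

Finally, $\log W(t)+t^2/2$ is convex, which implies $W(t)\le e^{\ell^2/8}b$. $\square$

**Lemma 9.** *There is a finitely supported probability measure $\tau$ on $\mathbb R^2$ such that $\hat\tau$ has a trap, in the sense of (14), with five nonzero points.*

*Proof.* We use the classical fact that exponential interpolation on a small configuration approaches polynomial interpolation ([17]). The required case is computed directly.

Identify $\mathbb R^2$ with $\mathbb C$. Let $\Gamma$ be the group generated by conjugation and rotation by $2\pi/3$, and let $Y$ be the six points in the orbits of $4$ and $-3$. The invariant polynomials of degree at most five are spanned by

$$I_0=1,\quad I_2=|z|^2,\quad I_3=\operatorname{Re}z^3,\quad I_4=|z|^4,\quad I_5=|z|^2\operatorname{Re}z^3 .$$

On the real axis, $I_j(t)=t^j$. Sums over $j$ in the next two displays run over $\{0,2,3,4\}$.

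Consider the four functionals which average a function over $\Gamma$ and take its value or real derivative at $4$ or $-3$. They are independent on the span of $I_0,I_2,I_3,I_4$, because $(t-4)^2(t+3)^2$ has a nonzero linear term. Let $\ell_j$ be their linear combinations dual to these four polynomials. Then

$$P:=I_5-\sum_j\ell_j(I_5)I_j=(|z|^2-11)\operatorname{Re}z^3-8|z|^4+162|z|^2-864,$$

since the right side equals $(t-4)^2(t+3)^2(t-6)$ on the real axis.

The value and gradient of $P$ vanish on $Y$, and its radial second derivatives there are negative. Its angular second derivatives at $4$ and $-3$ are $-9\cdot320$ and $-9\cdot54$, and the mixed derivatives vanish. So its Hessians on $Y$ are negative definite. Note also that $P(7)=900>0$.

Let $\tau_1$ be uniform on the orbit of $7$. Put $\sigma=\tau_1+\sum_j(x_j-7^j)\ell_j$, so that $\sigma(I_j)=x_j$ and $\sigma(I_5)=P(7)+O(|x|)$. By invariance,

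$$\Phi_0(z):=\sigma(y\mapsto e^{\epsilon z\cdot y})=\sum_j\gamma_j\epsilon^jx_jI_j(z)+\gamma_5\epsilon^5\sigma(I_5)I_5(z)+O\big(\epsilon^6(1+|x|)\big)$$

in $C^2$ on bounded sets, where $\gamma_j=(1+2(-1/2)^j)/(3\,j!)>0$.

The four linear equations $\ell_j(\Phi_0)=0$ have the form $x_j=O(\epsilon(1+|x|))$. For small $\epsilon>0$ they have a solution $x=O(\epsilon)$. At this solution,

$$\Phi_0=\gamma_5P(7)\,\epsilon^5\,(P+O(\epsilon)).$$

Thus $\Phi_0$ has zero values, zero gradients and negative definite Hessians on $Y$.

Fix such an $\epsilon$, and rescale the plane so that the kernel is $e^{\mu\cdot y}$. For one point $y_*\in Y$, replace $\Phi_0(\mu)$ by $e^{-y_*\cdot\mu}\Phi_0(\mu+y_*)$. This translates the points and multiplies $\sigma$ by a positive function, and it preserves the three properties just obtained. We may therefore assume that $Y=\{0,y_1,\dots,y_5\}$. The function $\Phi_0$ is then $\hat\tau_1$, for a finitely supported positive measure $\tau_1$, plus a sum of terms $(\text{affine in }\mu)\,e^{y\cdot\mu}$ with $y\in Y$.

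Now take $\Psi_t(\mu)=\sum_{j=1}^5e^{y_j\cdot\mu}+t\hat\tau_1(\mu)$ in (14). At $t=0$, the equation $G=0$ has a solution with $a_j=1$ and $\Phi\equiv0$. By (15) and the implicit function theorem, it continues smoothly in $t$. The function $\partial_t\Phi|_{t=0}$ solves the same nonsingular interpolation problem as $\Phi_0$, and hence equals $\Phi_0$. The Hessians at the six points are therefore $t\nabla^2\Phi_0+O(t^2)$, and the solution is a trap for small $t>0$. Normalizing $\sum_j\delta_{y_j}+t\tau_1$ gives $\tau$. $\square$
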